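# A limit law for the one-standard-error rule with applications to debiased inference and the lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-standard-error rule selects the most heavily penalized model whose $K$-fold cross-validation error lies within one standard error of the minimum. We find its limit law for a general class of convex losses and every convex penalty, under a Rademacher complexity condition that permits estimation faster than $n^{-1/4}$. To first order, the refitted estimator is a point on the noiseless regularization path. Its excess risk is asymptotically $\tau n^{-1/2}\{\chi^2_{K-1}/(K-1)\}^{1/2}$, where $\tau$ is the standard deviation of the loss, whatever the dimension, sparsity or smoothness. The estimation error therefore has exactly the order $n^{-1/4}$ that double machine learning needs to beat. We derive the resulting law of the $t$-statistic in the partially linear model and show that, for fixed $K$, the usual confidence interval undercovers whenever the effect is nonzero. For the lasso, we obtain the limiting probability of selecting the true model, with sharp thresholds in both signal strength and sparsity.

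## 1. Introduction

The cross-validation error (CV error) is noisy, and the model that minimizes it often looks too large. A common response is to let a measure of that noise enter the choice of model. The best-known device is the one-standard-error rule of Breiman et al. (1984). It is recommended by Hastie, Tibshirani and Friedman (2009), and it determines the coefficients and predictions that `cv.glmnet` reports by default. In this paper, we determine what the rule estimates, what it costs and when it selects the right variables.

### 1.1. $K$-fold cross-validation and the one-standard-error rule

Let $z_i=(y_i,x_i)$, $i\le n$, be i.i.d. The sample is split uniformly at random into $K$ folds of size $n_s=n/K$. In round $q$, fold $q$ is the *validation set* and the other $n_t=n-n_s$ points form the *training set*. Given a loss $Q$, a penalty $J$ and $\lambda>0$, the fit $\hat f^q_\lambda$ minimizes
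$$\frac1{n_t}\sum_{i\notin\text{fold }q}Q(y_i,f(x_i))+\lambda J(f).$$
The same fit on the whole sample is denoted by $\hat f^0_\lambda$. The *prediction error* $E_q(\lambda)$ is the average loss of $\hat f_\lambda^q$ on fold $q$, and
$$\mathrm{CV}(\lambda)=\frac1K\sum_{q=1}^KE_q(\lambda),\qquad \mathrm{SE}(\lambda)^2=\frac1{K(K-1)}\sum_{q=1}^K\{E_q(\lambda)-\mathrm{CV}(\lambda)\}^2 .$$
Let $\lambda_{CV}$ minimize the CV error over a grid $\lambda_1<\dots<\lambda_G$. For a *tolerance* $\hat\delta\ge0$, put
$$\hat\lambda=\max\{\lambda_k:\mathrm{CV}(\lambda_k)\le \mathrm{CV}(\lambda_{CV})+\hat\delta\},\qquad \hat f=\hat f^0_{\hat\lambda}.\tag{1.1}$$
The *$c$-SE rule* takes $\hat\delta=c\,\mathrm{SE}(\lambda_{CV})$. The one-standard-error rule is the case $c=1$.

### 1.2. Relevant literature

Our starting point is Xu, Hong and Fisher (2020). They bound the CV error through the Rademacher complexity of a class tailored to the data-generating process, and they tune the lasso by minimizing the bound. In their simulations this gives sparser and more stable models that keep the relevant variables. They liken the effect to that of the one-standard-error rule, which they describe as a heuristic. Whether allowing for the noise in the CV error provably has these benefits is left open.

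The closest study of the rule itself is Chen and Yang (2021). They justify the standard error formula asymptotically when the regression estimator converges fast enough. They also find numerically that the rule tends to help variable selection and to hurt prediction. Feng and Yu (2019) include the rule in their simulations, and Lei (2020) develops an alternative based on tests of differences between CV errors. We know of no earlier result on the rate, limit law or selection probability of the estimator that the rule returns.

More is known about the CV-error minimizer. Chetverikov, Liao and Chernozhukov (2021) prove nearly optimal rates for the cross-validated lasso, and Leng, Lin and Wahba (2006) show that tuning the lasso for prediction does not in general select consistently. Such rates matter for double machine learning (Chernozhukov et al., 2018), whose standard sufficient condition is that the nuisance functions are estimated with error $o_P(n^{-1/4})$.

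Our proofs borrow local Rademacher complexity (Bartlett, Bousquet and Mendelson, 2005), localization by convexity (Hjort and Pollard, 1993; van de Geer, 2008) and one-sided control of the empirical risk under heavy tails (Mendelson, 2015). For the lasso we use the witness construction of Wainwright (2009). Two lower bounds in the proof of Theorem 5.2 are versions of the noise barrier and the large signal bias of Bellec (2018).

### 1.3. Contribution

Our main result is that the rule spends its whole tolerance on shrinkage bias. For any convex penalty, $\hat f$ is asymptotically the point of the population regularization path whose excess risk equals $\hat\delta$. The difficulty is that $\hat f$ is never validated and that $\hat\lambda$ depends on the whole sample. We need neither algorithmic stability nor any structure of the penalty beyond convexity, and the noise may be heavy-tailed. The result has three consequences.

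1. **Accuracy and stability.** The excess risk has exact order $n^{-1/2}$, however easy the problem. For fixed $K$, two runs on the same data with different folds have asymptotically independent excess risks.
2. **Inference.** The rule leaves a non-vanishing random bias in the $t$-statistic of double machine learning. We identify the bias and show how to remove it.
3. **Selection.** With $s$ relevant variables out of $p$ and $s\log p=o(\sqrt n)$, the rule makes the lasso selection consistent, provided the design is irrepresentable and the signals exceed a threshold that we find exactly. We also determine how selection breaks down as $s$ grows.

Section 2 sets out the assumptions and Section 3 gives the limit law. Section 4 treats inference, Section 5 treats the lasso and Section 6 concludes. The proofs are in Appendix A.

## 2. Definitions and assumptions

Everything may depend on $n$, except the constants $C\ge1$ and $\kappa\in(0,1)$ and quantities described as fixed. The fits range over a linear space $\mathcal F$ of square-integrable functions that contains the target $f^*$. The penalty $J:\mathcal F\to[0,\infty)$ is convex, and $Q(y,t)\ge0$ is convex in $t$. We assume that the minimizers used below exist and that suprema are measurable. Ties in a fit may be broken in any measurable way that uses only its training data.

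**Definition 2.1 (Excess loss and population path).**

1. The *population error* is $\mathcal R(f)=\mathbb E\,Q(y,f(x))$. Put $Q^*=Q(y,f^*(x))$ and $\tau^2=\operatorname{var}(Q^*)$.
2. Let $-\xi$ be a subgradient of $Q(y,\cdot)$ at $f^*(x)$. The *excess loss* is
$$e(z,t)=Q(y,f^*(x)+t)-Q^*=-\xi t+D(z,t),$$
where $D\ge0$ is convex in $t$ and $D(z,0)=0$.
3. With $w$ the curvature in **A1** below, put $\|h\|^2=\mathbb E[w(x)h(x)^2]$ and $\Delta J(h)=J(f^*+h)-J(f^*)$.
4. The *population path* $h_\lambda$ minimizes $\Phi_\lambda(h)=\|h\|^2+\lambda\Delta J(h)$ over $\mathcal F$. Its *bias* is $b(\lambda)=\|h_\lambda\|$.

For the squared loss, $w=1$, $\|h\|^2$ is the excess risk of $f^*+h$, and $f^*+h_\lambda$ is the penalized fit from an infinite sample.

**Lemma 2.1.** *For $0<\lambda<\mu$,*
$$\|h_\mu-h_\lambda\|^2\le b(\mu)^2-b(\lambda)^2,\qquad \frac{b(\mu)}{\mu}\le\frac{b(\lambda)}{\lambda},\qquad b(\lambda)^2\le\lambda J(f^*).$$

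Thus $b$ is continuous and nondecreasing with $b(0+)=0$, and the path can be indexed by its squared bias. We write $h[a]$ for the point of the path with $\|h[a]\|^2=a$, with $h[0]=0$ and $h[a]=h_{\lambda_G}$ for $a>b(\lambda_G)^2$. Then
$$\|h[a]-h[a']\|^2\le|a-a'|.\tag{2.1}$$

### 2.1. A complexity measure for a penalty

Only one model class is needed, namely the functions that are penalized no more than the target.

**Definition 2.2 (Local Rademacher complexity).** Let $\Lambda=\{h\in\mathcal F:\Delta J(h)\le0\}$ and $\Lambda(r)=\{h\in\Lambda:\|h\|\le r\}$. With independent Rademacher signs $\omega_i$, put
$$\mathrm{RC}_n(r)=\mathbb E\sup_{h\in\Lambda(r)}\Big|\frac1n\sum_{i=1}^n\omega_i(1+|\xi_i|)h(x_i)\Big|.$$

### 2.2. Main assumptions

Let $\delta_n\to0$ be a positive sequence that gives the order of the tolerance. For the one-standard-error rule, $\delta_n=n^{-1/2}$.

**A1.** $\mathbb E[\xi\mid x]=0$, $\mathbb E[(Q^*)^{2+\kappa}\mid x]\le C$ and $\tau\ge1/C$. For some function $w$ with $1/C\le w\le C$ and all $t$,
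$$D(z,t)\le C(|t|+t^2),\qquad \big|\mathbb E[D(z,t)\mid x]-w(x)t^2\big|\le C\min(t^2,|t|^3).$$

**A2.** $\mathrm{RC}_n(\delta_n^{1/2})=o(\delta_n)$.

**A3.** For every fixed $T>0$, $\sup_{h\in\Lambda(\delta_n^{1/2})}\mathbb E[h(x)^21\{|h(x)|>T\}]=o(\delta_n)$. For the squared loss, this is needed for only one fixed $T$.

**A4.** The grid is deterministic, $\max_k\lambda_{k+1}/\lambda_k\to1$, $b(\lambda_1)^2/\delta_n\to0$, $b(\lambda_G)^2/\delta_n\to\infty$ and $KG=o(n\delta_n)$.

Subject to its moment conditions, **A1** covers least squares, logistic regression with bounded $f^*$, and quantile regression with a bounded Lipschitz conditional density that is bounded away from zero at the quantile. For least squares it asks for slightly more than four moments of the noise. **A3** holds if $\mathbb Eh^4\le C\|h\|^4$ on $\Lambda$. For the squared loss it also holds if $\Lambda(1)$ is uniformly bounded. **A4** requires a fine grid that extends from negligible shrinkage to substantial shrinkage. The grid may contain penalties that overfit arbitrarily badly.

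The substantive assumption is **A2**. For the lasso of Section 5 it holds when $s\log(2p)=o(n\delta_n)$. For $\delta_n=n^{-1/2}$, it holds whenever the law of $x$ is fixed and $\Lambda(1)$ is a fixed, uniformly bounded Donsker class. Indeed, **A1** bounds $\mathbb E[\xi^4\mid x]$, so contraction lets us replace $1+|\xi_i|$ by multipliers that are independent of $x_i$ and have tails of order $t^{-4}$. Asymptotic equicontinuity and the multiplier inequality then apply (van der Vaart and Wellner, 1996, Lemmas 2.3.11 and 2.9.1). This case includes kernel ridge regression with a bounded kernel. It also includes smoothing splines and total variation penalties on an interval where the density of $x$ is bounded below.

## 3. The limit law of the one-standard-error rule

We begin with a general tolerance, which may depend on the data in any way.

**Theorem 3.1 (The tolerance becomes bias).** *Assume **A1**–**A4**, and let $\hat\delta/\delta_n$ and $\delta_n/\hat\delta$ be $O_P(1)$. Then $J(\hat f)\le J(f^*)$ with probability tending to one, and*
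$$\|\hat f-f^*-h[\hat\delta]\|^2=o_P(\delta_n).\tag{3.1}$$
*Moreover, $b(\hat\lambda)^2$ and $\mathcal R(\hat f)-\mathcal R(f^*)$ are both equal to $\hat\delta+o_P(\delta_n)$.*

Eq. (3.1) gives the direction of the error as well as its size. To first order, the data affect $\hat f$ only through the number $\hat\delta$.

To specialize to the standard error, let $\mathrm{SE}^*$ be the standard error computed from the $K$ fold averages of $Q^*$, and put $\hat W=\sqrt n\,\mathrm{SE}^*/\tau$. From now on, $K$ is either fixed or tends to infinity. Let
$$W\sim\{\chi^2_{K-1}/(K-1)\}^{1/2}\quad\text{if $K$ is fixed},\qquad W=1\quad\text{if }K\to\infty .$$

**Theorem 3.2 (Limit law).** *Let $c_n>0$ be bounded, and assume **A1**–**A4** with $\delta_n=c_nn^{-1/2}$. The tolerance of the $c_n$-SE rule satisfies $\hat\delta=c_n\tau n^{-1/2}\{\hat W+o_P(1)\}$, the conclusions of Theorem 3.1 hold, and*
$$\frac{\sqrt n\,\{\mathcal R(\hat f)-\mathcal R(f^*)\}}{c_n\tau}=\hat W+o_P(1)\ \xrightarrow{d}\ W.\tag{3.2}$$
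*If the rule is run twice on the same sample with independent splits, the two limits in (3.2) are independent.*

The penalty does not appear in (3.2). A lasso with one regressor, a sparse high-dimensional lasso and a spline fit to a very smooth function all converge at the rate $n^{-1/4}$. The loss is due to the rule, since Lemma A.2 shows that other points of the same grid have excess risk $o_P(n^{-1/2})$.

The last statement concerns stability. For fixed $K$ and $c_n=1$, the triangle inequality shows that the two fits differ by order $n^{-1/4}$. Changing the random seed thus moves the fit by an amount comparable to its entire error. By (2.1) and (3.1), this first-order variability disappears when $K\to\infty$.

One might expect that minimizing an upper confidence bound for the CV error has a similar effect. For the bound built from the same standard error, it does not.

**Proposition 3.3 (Upper-bound minimizer).** *Assume **A1**–**A4** and let $0\le c\le1$. If $\tilde\lambda$ minimizes $\mathrm{CV}(\lambda)+c\,\mathrm{SE}(\lambda)$ over the grid, then $b(\tilde\lambda)^2=o_P(\delta_n)$.*

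The leading part of the standard error is common to all good models, so it cancels when their upper bounds are compared. In (1.1) it does not cancel.

## 4. Inference after the one-standard-error rule

Consider an outcome $y_1$, a treatment $y_2$ and the partially linear model
$$y_1=\theta y_2+g(x)+\varepsilon,\qquad \mathbb E[\varepsilon\mid y_2,x]=0,$$
with $\theta$ fixed. For $k=1,2$, put $f_k^*(x)=\mathbb E[y_k\mid x]$, $u_k=y_k-f^*_k(x)$ and $\tau_k^2=\operatorname{var}(u_k^2)$. Then $\varepsilon=u_1-\theta u_2$. We assume that $\mathbb Eu_2^2$ and $\nu^2=\mathbb E[\varepsilon^2u_2^2]$ are at least $1/C$.

The estimator is the cross-fitted version of Robinson (1988) studied by Chernozhukov et al. (2018). The sample is divided into a fixed number $L\ge2$ of equal parts. For each part, $f_1^*$ and $f_2^*$ are estimated on the other $n'=n(1-1/L)$ points by penalized least squares, tuned by the $c_n$-SE rule. Each of the $2L$ fits draws its own $K$ folds independently, and the two regressions may use different penalties. Let $\hat u_k$ be the out-of-part residuals, and let $\mathbb P_n$ denote the sample average. Put
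$$\hat\theta=\frac{\mathbb P_n\hat u_1\hat u_2}{\mathbb P_n\hat u_2^2},\qquad \hat\nu^2=\mathbb P_n(\hat u_1-\hat\theta\hat u_2)^2\hat u_2^2,\qquad t_n=\frac{\sqrt n(\hat\theta-\theta)\,\mathbb P_n\hat u_2^2}{\hat\nu}.$$
The usual interval of level $1-\alpha$ treats $t_n$ as standard normal. Let $h_1[\cdot]$ and $h_2[\cdot]$ be the two population paths.

**Theorem 4.1 (Law of the $t$-statistic).** *Let $c_n\to c\in[0,\infty)$, and let both regressions satisfy the assumptions of Theorem 3.2 at sample size $n'$. Let $Z\sim N(0,1)$ and the copies $W_{kl}$ of $W$ be independent. Put $a_{kl}=c_n\tau_kW_{kl}/\sqrt{n'}$ and*
$$B_n=\frac{\sqrt n}{\nu L}\sum_{l=1}^L\big\langle h_1[a_{1l}]-\theta h_2[a_{2l}],\ h_2[a_{2l}]\big\rangle .$$
*Then*
$$\sup_t|\Pr(t_n\le t)-\Pr(Z+B_n\le t)|\to0.$$
*The coverage of the usual interval tends to $1-\alpha$ if and only if $B_n\to0$ in probability, which is the case if $c=0$. If $c>0$, the limit superior of the coverage is strictly below $1-\alpha$ in each of the following cases:*

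1. *$\theta\ne0$ and $K$ is fixed;*
2. *$\theta=0$, $f_1^*=f_2^*$ and the two penalties are equal.*

Case 1 puts no further restriction on the regression functions or the penalties. Case 2 shows that, for every convex penalty covered by our assumptions, confounding can make a true null hypothesis be rejected too often.

The distortion can be large. Take lasso fits with $x\sim N(0,I)$, a fixed number of fixed nonzero coefficients, independent Gaussian errors, $\theta=0$, $c=1$ and $K\to\infty$. Near the origin, each path moves opposite to the sign vector of its coefficients. If $\rho$ is the cosine of the angle between the two sign vectors, then
$$t_n\ \xrightarrow{d}\ N\big(\rho\sqrt{2L/(L-1)},\,1\big).$$
For $\rho=1$, a nominal 5% test has limiting size about 35% with $L=5$ and about 52% with $L=2$. This already happens with a single confounder.

## 5. Application to the lasso

Let $y=x^\top\beta+\varepsilon$ with $x\sim N(0,\Sigma)$ in $\mathbb R^p$, where $\Sigma_{jj}\le C$ and $\Sigma\succeq I/C$. The noise is independent of $x$. It has a fixed law with mean zero, variance $\sigma^2$, a finite moment of order greater than four and $\tau^2=\operatorname{var}(\varepsilon^2)>0$. We use the squared loss and the penalty $2\|\cdot\|_1$ on the coefficients. Let $S$ be the support of $\beta$, $s=|S|\ge1$ and $\beta_{\min}=\min_{j\in S}|\beta_j|$. Write $\hat\beta$ for the coefficients of $\hat f$, and let $\mathcal S$ be the event $\{\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta\}$.

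### 5.1. Sparsity and accuracy of variable selection

Put
$$d=\Sigma_{SS}^{-1}\operatorname{sgn}\beta_S,\qquad \gamma=d^\top\operatorname{sgn}\beta_S,\qquad \lambda_\circ=\min_{j:\,\beta_jd_j>0}\beta_j/d_j,\qquad\delta_\circ=\gamma\lambda_\circ^2 .$$
The inequality $\|\Sigma_{S^cS}d\|_\infty<1$ is the irrepresentable condition of Zhao and Yu (2006). Under it, $\delta_\circ$ is the excess risk at which the population lasso first loses a relevant variable.

**Theorem 5.1 (Variable selection).** *Assume **A4** and $s\log(2p)=o(n\delta_n)$, and let $\hat\delta$ be as in Theorem 3.1. Then **A1**–**A3** hold, and so do the following statements.*

1. *Suppose that $n\beta_{\min}^2/\log(2s)\to\infty$. If $\|\Sigma_{S^cS}d\|_\infty\ge1+\kappa$, then $\Pr(\mathcal S)\to0$. If $\|\Sigma_{S^cS}d\|_\infty\le1-\kappa$, then for every fixed $\eta\in(0,1)$,*
$$\Pr\{\mathcal S^c,\ \hat\delta\le(1-\eta)\delta_\circ\}+\Pr\{\mathcal S,\ \hat\delta\ge(1+\eta)\delta_\circ\}\to0 .$$
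*In the latter case, the $c_n$-SE rule of Theorem 3.2 with fixed $K$ satisfies*
$$\Pr(\mathcal S)=\Pr(c_n\tau W<\sqrt n\,\delta_\circ)+o(1).\tag{5.1}$$

2. *Suppose that $s\delta_n=O(1)$, with no condition on $\beta_{\min}$. If every row of $\Sigma_{S^cS}\Sigma_{SS}^{-1}$ has $\ell_1$ norm at most $1-\kappa$, then with probability tending to one no irrelevant variable is selected. If $\Sigma=I$, the selected set is $\{j:|\beta_j+\zeta_j|>\hat\lambda\}$ for a vector $\zeta$ with $\|\zeta\|_\infty=o_P(\hat\lambda)$, and $\sum_j\min(\beta_j^2,\hat\lambda^2)=\hat\delta+o_P(\delta_n)$.*

The equicorrelated design of Xu, Hong and Fisher (2020) meets both design conditions, with $1-\kappa=5/6$. For $\Sigma=I$ we have $\delta_\circ=s\beta_{\min}^2$. In the setting of (5.1), the one-standard-error rule is therefore selection consistent exactly when
$$\beta_{\min}\gg n^{-1/4}s^{-1/2}.$$
This is of larger order than the usual threshold $\{\log(2p)/n\}^{1/2}$. The rule removes all the false variables, but it can also remove variables whose $t$-statistics diverge.

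The theorems suggest a remedy. Take $c_n\to0$ with $s\log(2p)+KG=o(c_n\sqrt n)$. This rule keeps selection consistency, retains weaker signals, has excess risk $o_P(n^{-1/2})$ and restores the coverage in Theorem 4.1.

### 5.2. The sparsity threshold

For isotropic designs we can follow the rule beyond the range of **A2**.

**Theorem 5.2 (Sparsity threshold).** *Let $\Sigma=I$, and fix $K$ and $c>0$. Suppose that*
$$s\le n^{1-\kappa},\qquad sn^{\kappa}\le p\le n^{1/\kappa},\qquad \beta_{\min}^2\gg\frac{\log n}n+\frac1{s\sqrt n}.$$
*Let the grid be deterministic, with $\max_k\lambda_{k+1}/\lambda_k\to1$, $\lambda_1\le n^{-1/2}$, $\lambda_G\ge1$ and $G=o(\sqrt n)$. Then the $c$-SE rule satisfies*
$$\hat\lambda^2=\{1+o_P(1)\}\Big\{\frac{2\sigma^2\log(p/s)}{n_t}+\frac{c\tau\hat W}{s\sqrt n}\Big\}.\tag{5.2}$$
*If also $p\le n^{K/2-\kappa}$, then*
$$\Pr(\mathcal S)=\Pr\Big\{c\tau W>\frac{2\sigma^2s\log(s^K/p)}{(K-1)\sqrt n}\Big\}+o(1).\tag{5.3}$$

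For ten folds, the last condition allows $p$ up to almost $n^5$. The probability in (5.3) tends to one if $s\log n\ll\sqrt n$ and to zero if $s\log n\gg\sqrt n$. The failure is again due to the rule, since the proof shows that $\lambda=2\sigma\{(\log p)/n\}^{1/2}$ recovers the model throughout this range. When $s\log n$ has exact order $\sqrt n$, the two terms in (5.2) are comparable. Hence Theorem 3.1 is false if $o(\delta_n)$ is weakened to $O(\delta_n)$ in **A2**.

## 6. Conclusion

The one-standard-error rule converts the sampling noise of the loss into shrinkage bias, and the amount does not depend on the penalty. For the lasso, this bias eliminates false variables in sufficiently sparse models. It also holds the estimation error at order $n^{-1/4}$, discards moderate signals and invalidates standard debiased inference. A slowly vanishing multiple of the standard error keeps the benefit for selection and restores valid inference.

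The analysis has several limitations. The results are asymptotic and assume independent data and a correctly specified model. The grid is deterministic and becomes fine, whereas software often uses a data-dependent grid of fixed length. The condition on $K$ excludes leave-one-out. Finally, convexity is essential to our argument, so tree pruning, for which the rule was invented, is not covered.

## Appendix A. Mathematical proofs

We write $\delta=\delta_n$ and $r=\delta^{1/2}$, and "w.h.p." means with probability tending to one. Constants $C'$ may change from line to line and may depend on fixed quantities. We condition on the folds, except in Lemma A.4.

Put $\hat h^q_\lambda=\hat f^q_\lambda-f^*$. Let $\mathcal E_q(h)$ be the average of $e(z_i,h(x_i))$ over training set $q$, or over the whole sample if $q=0$. Then $\hat h_\lambda^q$ minimizes $\mathcal E_q+\lambda\Delta J$. Comparing the optimality inequalities at $\lambda<\mu$ gives
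$$\Delta J(\hat h^q_\mu)\le\Delta J(\hat h^q_\lambda),\qquad \mathcal E_q(\hat h^q_\mu)\ge\mathcal E_q(\hat h^q_\lambda).\tag{A.1}$$

**Proof of Lemma 2.1.** Strong convexity gives
$$\Phi_\lambda(h)\ge\Phi_\lambda(h_\lambda)+\|h-h_\lambda\|^2.\tag{A.2}$$
Taking $h=0$ shows that $\Phi_\lambda(h_\lambda)\le-b(\lambda)^2$. Hence $h_\lambda\in\Lambda$ and $b(\lambda)^2\le-\lambda\Delta J(h_\lambda)\le\lambda J(f^*)$. Next apply (A.2) with $h=h_\mu$, divide by $\lambda$, and add the same inequality with $\lambda$ and $\mu$ exchanged. The penalties cancel and we obtain
$$(\mu-\lambda)\{b(\mu)^2-b(\lambda)^2\}\ge(\mu+\lambda)\|h_\mu-h_\lambda\|^2\ge(\mu+\lambda)\{b(\mu)-b(\lambda)\}^2 .$$
The first inequality gives the first claim. The outer inequality rearranges to $\lambda b(\mu)\le\mu b(\lambda)$. ∎

For fixed $a>0$, let $\lambda(a)$ be the smallest grid point with $b(\lambda)^2\ge a\delta$. By Lemma 2.1 and **A4**, it exists for large $n$, and $b(\lambda(a))^2/\delta\to a$.

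**Lemma A.1.** *Fix $M\ge1$, and let $h^\circ\in\Lambda(Mr)$ be deterministic. Then*
$$\max_{0\le q\le K}\sup_{h\in\Lambda(Mr)}\{\|h\|^2-\mathcal E_q(h)\}\le o_P(\delta),\qquad \max_{0\le q\le K}\{\mathcal E_q(h^\circ)-\|h^\circ\|^2\}\le o_P(\delta).$$

**Proof.** Since $\Lambda$ is convex and contains $0$, we have $\Lambda(Mr)\subset M\Lambda(r)$. Thus **A2** and **A3** extend to $\Lambda(Mr)$, with $T$ multiplied by $M$. Fix a $T$ for which the bound in **A3** holds on $\Lambda(Mr)$. Let $[t]_T$ be $t$ clipped to $[-T,T]$, and put $e_T(z,t)=-\xi t+D(z,[t]_T)$. By convexity and **A1**, $e_T$ is Lipschitz in $t$ with constant $C'(1+|\xi|)$, and
$$0\le e-e_T\le C't^21\{|t|>T\}.$$

Because $0\le Q^*-\xi t+C(|t|+t^2)$ for all $t$, we have $|\xi|\le C+2(CQ^*)^{1/2}$. Hence $\mathbb E[\xi^4\mid x]\le C'$. Also, for every $\eta>0$,
$$|\mathbb Ee(z,h(x))-\|h\|^2|\le C\eta\,\mathbb Eh^2+C\,\mathbb E[h^21\{|h|>\eta\}],$$
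and the left side is zero for the squared loss. So, uniformly over $h\in\Lambda(Mr)$ and with the losses evaluated at $t=h(x)$,
$$\mathbb Ee=\|h\|^2+o(\delta),\qquad \mathbb E(e-e_T)=o(\delta),\qquad \operatorname{var}(e_T)\le C'\delta.\tag{A.3}$$

Let $S_q(h)$ be the centered sum of $e_T(z_i,h(x_i))$ over fold $q$, and let $\|\cdot\|_*$ be the supremum norm over $\Lambda(Mr)$. Jensen's inequality, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\max_q\|S_q\|_*\le\mathbb E\Big\|\sum_q\omega_qS_q\Big\|_*\le2\,\mathbb E\Big\|\sum_qS_q\Big\|_*\le C'n\,\mathrm{RC}_n(Mr)=o(n\delta).$$
A training sum is the full sum minus one fold sum, and $n_t\ge n/2$. Hence all training averages of $e_T$ equal $\|h\|^2+o_P(\delta)$, uniformly in $q$ and $h$. The first claim follows from $e\ge e_T$. For the second, the nonnegative terms $e-e_T$ at $h^\circ$ have a full-sample sum of $o_P(n\delta)$, by Markov's inequality. ∎

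The next lemma is the central step. Although the fits range over all of $\mathcal F$, only the complexity of $\Lambda$ matters.

**Lemma A.2.** *Fix $a>0$ and put $\lambda=\lambda(a)$. W.h.p., $\hat h^q_\mu\in\Lambda$ for all $0\le q\le K$ and all $\mu\ge\lambda$. Uniformly over these $q$ and $\mu$,*
$$\|\hat h^q_\lambda\|^2=a\delta+o_P(\delta),\qquad \mathcal E_q(\hat h^q_\lambda)\le a\delta+o_P(\delta),\tag{A.4}$$
$$\|\hat h^q_\mu-h_\lambda\|^2\le\|\hat h^q_\mu\|^2-a\delta+o_P(\delta).\tag{A.5}$$

**Proof.** Let $\epsilon=o_P(\delta)$ be a positive bound for both quantities in Lemma A.1, with $M=1+3\sqrt a$ and $h^\circ=h_\lambda$. W.h.p., $3\epsilon<b(\lambda)^2$. Put $\phi=\Phi_\lambda(h_\lambda)\le-b(\lambda)^2$ and
$$H=\{h:\Phi_\lambda(h)\le\phi+3\epsilon\}.$$
Every $h\in H$ has $\lambda\Delta J(h)\le\Phi_\lambda(h)<0$. By (A.2), it also has $\|h-h_\lambda\|^2\le3\epsilon$. Thus $H\subset\Lambda(Mr)$ for large $n$.

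Let $\Psi=\mathcal E_q+\lambda\Delta J$, and suppose that its minimizer $\hat h^q_\lambda$ is not in $H$. A finite convex function is continuous on segments. So the segment from $h_\lambda$ to $\hat h_\lambda^q$ contains a point $h$ with $\Phi_\lambda(h)=\phi+3\epsilon$. Convexity gives $\Psi(h)\le\Psi(h_\lambda)\le\phi+\epsilon$, whereas Lemma A.1 gives $\Psi(h)\ge\phi+2\epsilon$. This contradiction shows that $\hat h^q_\lambda\in H$, which proves the first part of (A.4). The second part follows from $\Psi(\hat h^q_\lambda)\le\phi+\epsilon\le\Phi_\lambda(\hat h^q_\lambda)+\epsilon$.

For $\mu\ge\lambda$, (A.1) gives $\Delta J(\hat h^q_\mu)\le\Delta J(\hat h^q_\lambda)<0$. Then (A.2) yields
$$\|\hat h^q_\mu-h_\lambda\|^2\le\Phi_\lambda(\hat h^q_\mu)-\phi\le\|\hat h^q_\mu\|^2-\|\hat h^q_\lambda\|^2+3\epsilon,$$
which proves (A.5). ∎

Let $E_q^*$ be the average of $Q^*$ over fold $q$. Put $V_q(\lambda)=E_q(\lambda)-E_q^*$ and $\bar V(\lambda)=K^{-1}\sum_qV_q(\lambda)$. The functions $\bar V$ and $\mathrm{CV}$ differ by a term that does not depend on $\lambda$.

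**Lemma A.3.** *Fix $a>0$. With $\mu$ ranging over the grid:*

1. $\max_\mu K^{-1}\sum_q(-V_q(\mu))_+=o_P(\delta)$;
2. $\bar V(\lambda(a))=a\delta+o_P(\delta)$;
3. $\max_{\mu\ge\lambda(a)}K^{-1}\sum_q(a\delta-V_q(\mu))_+=o_P(\delta)$.

**Proof.** We use the elementary bound
$$\mathbb E(t-Y)_+\le\frac{\operatorname{var}(Y)}{4(\mathbb EY-t)}\qquad(t<\mathbb EY),\tag{A.6}$$
which follows from $(u-v)_+\le u^2/(4v)$ for $v>0$.

*Part 1.* By **A1** and convexity, $\mathbb E[e(z,t)\mid x]\ge\min(t^2,|t|)/C'$. Choose a constant $t_0$ with $\mathbb E[e(z,\pm t_0)\mid x]\ge\mathbb E[Q^*\mid x]+1$, and define
$$\tilde e(z,t)=e(z,[t]_{t_0})-Q^*1\{|t|>t_0\}.$$
Then $\tilde e\le e$. Indeed, let $|t|>t_0$. If $e(z,[t]_{t_0})\ge0$, convexity gives $e(z,t)\ge e(z,[t]_{t_0})$. Otherwise $e(z,t)\ge-Q^*\ge\tilde e(z,t)$.

Moreover, $\mathbb E[\tilde e^2\mid x]\le C'\mathbb E[\tilde e\mid x]$ for all $t$. For $|t|\le t_0$, the second moment is at most $C't^2$ and the mean is at least $t^2/C'$. For $|t|>t_0$, the second moment is bounded and the mean is at least one.

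Condition on training set $q$, and apply (A.6) with $t=0$ to the fold average of $\tilde e(z_i,\hat h^q_\mu(x_i))$. If this average has mean zero, it vanishes almost surely. In all cases $\mathbb E(-V_q(\mu))_+\le C'/n_s$. Summing over the grid gives $C'KG/n=o(\delta)$.

*Part 2.* Put $\lambda=\lambda(a)$, and take $M$ as in the proof of Lemma A.2. Condition on training set $q$. On the event $\hat h^q_\lambda\in\Lambda(Mr)$, (A.3) bounds the conditional mean of $|V_q(\lambda)-\|\hat h^q_\lambda\|^2|$ by $C'(\delta/n_s)^{1/2}+o(\delta)=o(\delta)$. W.h.p. these events hold for all $q$, so Markov's inequality and (A.4) give the claim.

*Part 3.* Fix $0<a''<a'<a$. By Lemma A.2, w.h.p. all the fits with $\mu\ge\lambda(a)$ lie in $\Lambda$ and have squared norm at least $a'\delta$. Condition on training set $q$, and suppose that $\hat h_\mu^q$ has these two properties. Choose $t\in(0,1]$ with $\|t\hat h^q_\mu\|^2=a'\delta$, and let $Y$ be the fold average of $e_T(z_i,t\hat h^q_\mu(x_i))$. Convexity gives $V_q(\mu)\ge Y/t$. Considering the two signs of $V_q(\mu)$, we get
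$$(a''\delta-V_q(\mu))_+\le(a''\delta-Y)_++(-V_q(\mu))_+ .$$
By (A.3) and (A.6), the first term on the right has conditional mean at most $C'/n_s$. Sum over the grid as in part 1, and let $a''\uparrow a$. ∎

**Proof of Theorem 3.1.** Parts 1 and 2 of Lemma A.3, with $a$ arbitrarily small, give
$$\frac1K\sum_{q=1}^K|V_q(\lambda_{CV})|=o_P(\delta).\tag{A.7}$$
Fix $\eta>0$ and an integer $j\ge2$, and work on the event $A_j=\{j\eta\delta\le\hat\delta<(j+1)\eta\delta\}$. Put $\lambda_-=\lambda((j-1)\eta)$ and $\lambda_+=\lambda((j+2)\eta)$. By (A.7) and Lemma A.3, w.h.p. $\lambda_-$ satisfies the constraint in (1.1) and no grid point $\mu\ge\lambda_+$ does. Hence $\lambda_-\le\hat\lambda<\lambda_+$.

Let $\hat h=\hat f-f^*$. By Lemma A.2 and (A.1), w.h.p. $\hat h\in\Lambda$ and
$$\mathcal E_0(\hat h)\le\mathcal E_0(\hat h^0_{\lambda_+})\le(j+2)\eta\delta+o_P(\delta).$$
Suppose that $\|\hat h\|^2>(j+3)\eta\delta$, and choose $t\in(0,1)$ with $\|t\hat h\|^2=(j+3)\eta\delta$. Convexity and Lemma A.1 give $t\,\mathcal E_0(\hat h)\ge\mathcal E_0(t\hat h)\ge(j+3)\eta\delta-o_P(\delta)$, which w.h.p. contradicts the last display. So $\|\hat h\|^2\le(j+3)\eta\delta$ w.h.p. Now (A.5), (2.1) and the monotonicity of $b$ give
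$$\|\hat h-h_{\lambda_-}\|^2\le4\eta\delta+o_P(\delta),\qquad \|h[\hat\delta]-h_{\lambda_-}\|^2\le2\eta\delta+o(\delta),\qquad |b(\hat\lambda)^2-\hat\delta|\le2\eta\delta+o(\delta).$$
For small $\eta$, finitely many of the events $A_j$ carry all but an arbitrarily small probability. This proves (3.1) and the claims about $J(\hat f)$ and $b(\hat\lambda)$. The claim about the excess risk follows from (A.3). ∎

**Lemma A.4.** *Consider a fixed number of statistics of the form $\hat W$. Let each be computed on a deterministic subsample of size proportional to $n$, from a loss satisfying **A1**, with its own independent split. Let $Z_n$ be a standardized full-sample sum of i.i.d. terms whose standardized moments of order $2+\kappa$ are bounded. Then these statistics converge jointly to independent copies of $W$ and an independent standard normal variable.*

**Proof.** Each $\hat W^2$ is the sample variance of $K$ independent standardized fold sums. These have bounded moments of order $2+\kappa$, by Rosenthal's inequality. If $K\to\infty$, the law of large numbers gives $\hat W\to1$ in probability.

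If $K$ is fixed, $\hat W$ is a continuous function of $K$ contrasts. Their weights are $v_i=1\{i\in\text{fold }q\}-1/K$ on the subsample and zero elsewhere. Given the splits, Lyapunov's theorem applies jointly to all the contrasts and $Z_n$. For a single split it gives the law of $W$. The covariance of a contrast with $Z_n$, or with a contrast from another split, is a bounded multiple of $n^{-1}\sum_iv_iv_i'$, where the weights $v_i'$ are bounded and independent of the $v_i$. This average has mean zero and variance $O(1/n)$, so the limits are independent. ∎

**Proof of Theorem 3.2.** As a function of the $K$ prediction errors, the standard error is a seminorm that equals $1/K$ at each coordinate vector. By (A.7),
$$|\mathrm{SE}(\lambda_{CV})-\mathrm{SE}^*|\le\frac1K\sum_q|V_q(\lambda_{CV})|=o_P(n^{-1/2}).$$
This gives the expansion of $\hat\delta$. Since $W>0$ almost surely, Lemma A.4 shows that Theorem 3.1 applies, and it gives the stated limits. ∎

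**Proof of Proposition 3.3.** Regard the criterion as a function $U$ of the vector of prediction errors. By the seminorm property and $c\le1$, $U$ is nondecreasing and $(2/K)$-Lipschitz in each coordinate. Adding a constant to every coordinate adds that constant to $U$. By (A.7), the criterion at $\lambda_{CV}$ is $U(E^*)+o_P(\delta)$. By part 3 of Lemma A.3, it is at least $U(E^*)+a\delta-o_P(\delta)$ at every $\mu\ge\lambda(a)$. Thus $\tilde\lambda<\lambda(a)$ w.h.p., for every fixed $a>0$. ∎

**Proof of Theorem 4.1.** Let $\hat h_{kl}$ be the error of fit $k$ for part $l$, and let $\mathbb P^l$ be the average over that part. By Theorem 3.2, with probability arbitrarily close to one, each $\hat h_{kl}$ lies in its class $\Lambda(Mr)$ for a large fixed $M$. Condition on the data outside part $l$, suppose that this holds for $k=1,2$, and drop the index $l$ from the fits. Then
$$(\hat u_1-\theta\hat u_2)\hat u_2=\varepsilon u_2-\varepsilon\hat h_2-(\hat h_1-\theta\hat h_2)u_2+(\hat h_1-\theta\hat h_2)\hat h_2 .$$
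The two middle terms have mean zero, and their averages have variance $O(\delta/n)$.

In the last term, clip both $\hat h_k$ at the level $T$ from the proof of Lemma A.1. By **A3** and the Cauchy–Schwarz inequality, this changes the term by $o(\delta)$ in $L^1$. The clipped term has variance $O(\delta)$. Since $\delta=O(n^{-1/2})$, summing over the parts gives
$$\sqrt n\,\mathbb P_n(\hat u_1-\theta\hat u_2)\hat u_2=\sqrt n\,\mathbb P_n\varepsilon u_2+\frac{\sqrt n}L\sum_l\langle\hat h_{1l}-\theta\hat h_{2l},\hat h_{2l}\rangle+o_P(1).\tag{A.8}$$
The left side equals $\hat\nu t_n$. Since $\mathbb P_n\hat u_2^2=\mathbb Eu_2^2+o_P(1)$, (A.8) also shows that $\hat\theta-\theta=o_P(1)$. Moreover,
$$\mathbb P^l\hat h_k^4\le T^2\,\mathbb P^l\hat h_k^2+n\big(\mathbb P^l\hat h_k^21\{|\hat h_k|>T\}\big)^2=O_P(\delta)+o_P(n\delta^2)=o_P(1).$$
Hölder's inequality and the law of large numbers now give $\hat\nu-\nu=o_P(1)$.

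By Theorem 3.2 and (2.1), we may replace $\hat h_{kl}$ in (A.8) by $h_k[c_n\tau_k\hat W_{kl}/\sqrt{n'}]$. Viewed as functions of $(W_{kl})$, the $B_n$ are bounded and equicontinuous on compact sets, again by (2.1). So every subsequence has a further subsequence along which they converge locally uniformly. Along it, Lemma A.4 shows that $t_n$ and $Z+B_n$ have the same continuous limit law. This proves the approximation.

For $z>0$, $\Pr(|Z+B|\le z)$ is continuous and strictly decreasing in $|B|$. This gives the criterion for coverage, and $B_n=O_P(c_n)$ settles the case $c=0$.

Now let $c>0$. By **A4**, we may assume that each $a_{kl}$ lies in the range of its path. In case 1, with probability bounded away from zero, $W_{2l}\ge1$ and $a_{1l}\le\theta^2a_{2l}/4$ for all $l$. By the Cauchy–Schwarz inequality, every summand in $B_n$ then has the sign of $-\theta$ and absolute value at least $|\theta|a_{2l}/2$. In case 2 the two paths coincide, and (2.1) gives $\langle h[a],h[a']\rangle\ge\min(a,a')$. In both cases, $|B_n|$ exceeds a positive constant with probability bounded away from zero. ∎

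In the remaining proofs we identify linear functions with their coefficient vectors. We write $X$ for the design matrix and $\varepsilon$ for the noise vector. We use three published facts.

- **(F1)** The largest singular value of an $m\times k$ standard Gaussian matrix is at most $\sqrt m+\sqrt k+t$, and for $k\le m$ the smallest is at least $\sqrt m-\sqrt k-t$. Each bound holds with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $X$ has $m$ rows and a Lebesgue density, then almost surely the lasso solution is unique for every $\lambda>0$ and has at most $m$ nonzero entries (Tibshirani, 2013).
- **(F3)** If $X$ is an $m\times p$ standard Gaussian matrix and $m\to\infty$, then w.h.p. $\|Xv\|_2/\sqrt m\ge\|v\|_2/4-9\{(\log p)/m\}^{1/2}\|v\|_1$ for all $v$ (Raskutti, Wainwright and Yu, 2010).

On the full sample, put $\hat\Sigma=X^\top X/n$ and
$$\tilde\beta(\lambda)=\beta_S+\hat\Sigma_{SS}^{-1}(X_S^\top\varepsilon/n-\lambda\operatorname{sgn}\beta_S).$$
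The residual of this fit is $R(\lambda)=\Pi\varepsilon+\lambda X_S\hat\Sigma_{SS}^{-1}\operatorname{sgn}\beta_S$, where $\Pi$ projects orthogonally to the columns of $X_S$. By the optimality conditions, the lasso at $\lambda$ has the signs of $\beta$ if and only if
$$\operatorname{sgn}\tilde\beta(\lambda)=\operatorname{sgn}\beta_S\quad\text{and}\quad\|X_{S^c}^\top R(\lambda)/n\|_\infty\le\lambda.\tag{A.9}$$
In that case it equals $\tilde\beta(\lambda)$ on $S$.

**Lemma A.5.** *Let $s=o(n)$. There is a scalar $\alpha_n=1+o_P(1)$ such that, uniformly in $\lambda>0$:*

1. $\|\Sigma_{SS}^{1/2}(\tilde\beta(\lambda)-\beta_S)\|_2=\{1+o_P(1)\}\lambda\sqrt\gamma+O_P(\sqrt{s/n})$;
2. $\|\tilde\beta(\lambda)-\beta_S+\alpha_n\lambda d\|_\infty=(1+\lambda\sqrt\gamma)\,O_P(\sqrt{\log(2s)/n})$;
3. $\|X_{S^c}^\top R(\lambda)/n-\lambda\Sigma_{S^cS}d\|_\infty=(1+\lambda\sqrt\gamma)\,O_P(\sqrt{\log(2p)/n})$.

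**Proof.** Put $A=\Sigma_{SS}^{-1/2}$, $\Gamma=A\hat\Sigma_{SS}A$ and $v=A\operatorname{sgn}\beta_S$. Then $\|v\|_2^2=\gamma$, $Av=d$ and
$$A^{-1}(\tilde\beta(\lambda)-\beta_S)=\Gamma^{-1}AX_S^\top\varepsilon/n-\lambda\Gamma^{-1}v .$$
By (F1), $\|\Gamma^{-1}-I\|_{\mathrm{op}}=O_P(\sqrt{s/n})$. The first vector on the right is rotation invariant and has norm $O_P(\sqrt{s/n})$. This proves part 1.

Write $\Gamma^{-1}v=\alpha_nv+v'$ with $v'\perp v$. Then $\alpha_n=1+o_P(1)$, and $v'$ is rotation invariant in $v^\perp$ with norm $O_P(\sqrt{\gamma s/n})$. A uniform unit vector $U$ in $\mathbb R^s$ or in $v^\perp$ satisfies $\|AU\|_\infty=O_P(\sqrt{\log(2s)/s})$. This proves part 2.

For $j\notin S$, write $X_j=X_S\Sigma_{SS}^{-1}\Sigma_{Sj}+N_j$. The vector $N_j$ is independent of $(X_S,\varepsilon)$ and has i.i.d. centered Gaussian entries of variance at most $C$. We have $X_S^\top R(\lambda)/n=\lambda\operatorname{sgn}\beta_S$, and the two terms of $R(\lambda)$ have norms $O_P(\sqrt n)$ and $\lambda O_P(\sqrt{n\gamma})$. A Gaussian union bound for each term proves part 3. ∎

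**Proof of Theorem 5.1.** **A1** is immediate, and **A3** follows from $\mathbb E(x^\top h)^4=3\|h\|^4$. Every $h\in\Lambda$ has $\|h\|_1\le2\|h_S\|_1\le C'\sqrt s\|h\|$. Conditioning on the noise, we get $\mathrm{RC}_n(r)\le C'r\{s\log(2p)/n\}^{1/2}=o(\delta)$, which is **A2**. So Theorem 3.1 applies.

Next, $b(\lambda)^2\le-\lambda\Delta J(h_\lambda)\le C'\lambda\sqrt s\,b(\lambda)$. Hence $\hat\lambda^2\ge b(\hat\lambda)^2/(C's)$, and
$$\{\log(2p)/n\}^{1/2}=o_P(\hat\lambda).\tag{A.10}$$

*Part 1.* On $\mathcal S$, Theorem 3.1 and part 1 of Lemma A.5 give $\gamma\hat\lambda^2=\hat\delta\{1+o_P(1)\}$. If $\|\Sigma_{S^cS}d\|_\infty\ge1+\kappa$, then part 3 of that lemma and (A.10) contradict (A.9) w.h.p. If $\hat\delta\ge(1+\eta)\delta_\circ$, then $\alpha_n\hat\lambda\ge(1+\eta/3)\lambda_\circ$ w.h.p. By part 2 of the lemma, the coordinate of $\tilde\beta(\hat\lambda)$ that attains $\lambda_\circ$ then has the wrong sign, which again contradicts (A.9).

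Conversely, let $\|\Sigma_{S^cS}d\|_\infty\le1-\kappa$. For $\lambda\le\lambda_\circ$, the population optimality conditions show that $h_\lambda$ equals $-\lambda d$ on $S$ and zero elsewhere, so $b(\lambda)^2=\gamma\lambda^2$. On $\{\hat\delta\le(1-\eta)\delta_\circ\}$, Theorem 3.1 therefore gives $\hat\lambda\le(1-\eta/3)\lambda_\circ$ w.h.p. and $\gamma\hat\lambda^2=O_P(\delta)$. Parts 2 and 3 of Lemma A.5, with (A.10), verify (A.9) w.h.p. Eq. (5.1) follows on letting $\eta\downarrow0$, by Theorem 3.2 and the continuity of the law of $\log W$.

*Part 2.* Put $\hat h=\hat\beta-\beta$. For some $\hat z\in\partial\|\hat\beta\|_1$, the optimality conditions read
$$\Sigma\hat h+\hat\lambda\hat z=\zeta,\qquad \zeta=X^\top\varepsilon/n-(\hat\Sigma-\Sigma)\hat h .$$
Here $\|\hat h\|_1=O_P(\sqrt{s\delta})=O_P(1)$. The entries of $X^\top\varepsilon/n$ and $\hat\Sigma-\Sigma$ are uniformly $O_P(\sqrt{\log(2p)/n})$. So $\|\zeta\|_\infty=o_P(\hat\lambda)$, by (A.10).

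Thus $\hat h$ is the unique minimizer of $h^\top\Sigma h-2\zeta^\top h+2\hat\lambda\|\beta+h\|_1$. Let $h'$ minimize this function among vectors supported on $S$. Then $\Sigma_{SS}h_S'=\zeta_S-\hat\lambda z'$ with $\|z'\|_\infty\le1$, so w.h.p.
$$\|\zeta_{S^c}-\Sigma_{S^cS}h_S'\|_\infty\le\|\zeta\|_\infty+(1-\kappa)(\|\zeta\|_\infty+\hat\lambda)<\hat\lambda .$$
Hence $h'$ is the global minimizer and $\hat h=h'$. If $\Sigma=I$, then $\hat\beta$ is $\beta+\zeta$ soft-thresholded at $\hat\lambda$, and $b(\lambda)^2=\sum_j\min(\beta_j^2,\lambda^2)$. ∎

**Proof of Theorem 5.2.** Put $m=n_t$, $\lambda_*^2=2\sigma^2\log(p/s)/m$ and, in this proof, $\delta=s\lambda_*^2+n^{-1/2}$. Then $\lambda_*^2\asymp(\log n)/n$, $\delta\to0$ and $\delta=o(s\beta_{\min}^2)$. Fix $0<\eta\le\kappa^2/8$.

In Steps 1–3, $X$ and $\varepsilon$ refer to one training set, and $h$ is the error of its lasso fit at $\lambda$. The optimality conditions are
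$$X^\top(\varepsilon-Xh)/m=\lambda\hat z,\qquad \hat z\in\partial\|\beta+h\|_1.\tag{A.11}$$
By (F2), $h$ has at most $2m$ nonzero entries. By (F1) and a union bound, w.h.p. all submatrices of $X$ with at most $2m$ columns have squared operator norm at most $C'm\log n$. So, for all $\lambda$ and all index sets $I$ with $|I|\le m$,
$$\|X_I^\top Xh/m\|_2\le C'(\log n)\|h\|_2 .\tag{A.12}$$
Given $\varepsilon$, the variables $X_j^\top\varepsilon/m$ are i.i.d. centered normal with variance $\{1+o_P(1)\}\sigma^2/m$. For fixed $t\in(0,1)$, the number $N(t)$ of them that are at least $t\lambda_*$ in absolute value is therefore $s(p/s)^{1-t^2+o_P(1)}$.

*Step 1: small penalties.* W.h.p., $k=\lceil s\log^3n\rceil\le\min\{m,N(1-\eta/2)\}$. If $\lambda\le(1-\eta)\lambda_*$, then (A.11) gives $k$ indices with $|X_j^\top Xh|/m\ge\eta\lambda_*/2$. By (A.12), w.h.p. $\|h\|_2^2\ge2s\lambda_*^2$ for all such $\lambda$.

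*Step 2: a lower bound for the other penalties.* Fix $M$, and suppose that $\lambda\ge(1-\eta)\lambda_*$ and $\|h\|_2^2\le M\delta$. Each selected index has $|X_j^\top\varepsilon|/m\ge(1-2\eta)\lambda_*$ or $|X_j^\top Xh|/m\ge\eta\lambda_*$. By (A.12), the support of $h$ has size at most
$$s+N(1-2\eta)+C'(\log n)^2\delta/\lambda_*^2=o_P(n/\log n).$$
Here we used that $N(1-2\eta)\le sp^{4\eta}\le n^{1-\kappa/2}$ w.h.p.

Put $u=\operatorname{sgn}\beta/\sqrt s$. Bernstein's inequality gives $\|(X^\top X/m-I)u\|_\infty=O_P(\sqrt{(\log n)/n})$. With the support bound, this yields $|u^\top X^\top Xh/m|\le\{1+o_P(1)\}\|h\|_2$. At most $M\delta/\beta_{\min}^2=o(s)$ coordinates in $S$ have the wrong sign, so $u^\top\hat z\ge\{1-o(1)\}\sqrt s$. Finally, $u^\top X^\top\varepsilon/m=O_P(n^{-1/2})$. Taking the inner product of (A.11) with $u$ gives $s\lambda^2\le\|h\|_2^2+o_P(\delta)$.

Since $\eta$ is arbitrary, Steps 1 and 2 show that, uniformly in $\lambda$,
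$$\|h\|_2^2\ge\min\{M\delta,\ s\max(\lambda,\lambda_*)^2\}-o_P(\delta).\tag{A.13}$$

*Step 3: a matching upper bound.* Let $\lambda\ge(1+2\eta)\lambda_*$ be deterministic, with $s\lambda^2=O(\delta)$. Put $h^\circ=-\lambda\operatorname{sgn}\beta$, $\zeta=X^\top(\varepsilon-Xh^\circ)/m$ and $\lambda'=\lambda/(1+\eta)\ge(1+\eta/2)\lambda_*$. By (F1), $\|\zeta_S-\lambda\operatorname{sgn}\beta_S\|_2=O_P(\sqrt{s/n})$. Given $(X_S,\varepsilon)$, the other entries of $\zeta$ are centered normal with variance $\{1+o_P(1)\}\sigma^2/m$. The Gaussian tail bound gives $\sum_{j\notin S}(|\zeta_j|-\lambda')_+^2=O_P(s/n)$.

Put $v=h-h^\circ$, so that $X^\top Xv/m=\zeta-\lambda\hat z$. For large $n$, $\beta+h^\circ$ has the signs of $\beta$. Monotonicity of the subdifferential then gives $v_S^\top(\hat z_S-\operatorname{sgn}\beta_S)\ge0$, while $v_j\hat z_j=|v_j|$ for $j\notin S$. Therefore
$$\|Xv\|_2^2/m+(\lambda-\lambda')\|v_{S^c}\|_1\le O_P(\sqrt{s/n})\,\|v\|_2 .$$
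As $\lambda\sqrt n\to\infty$, w.h.p. $\|v\|_1\le2\sqrt s\|v\|_2$. By (F3), $\|v\|_2^2=O_P(s/n)=o_P(\delta)$. Thus $\|h\|_2^2=s\lambda^2+o_P(\delta)$.

*Step 4: the selected penalty.* Chebyshev's inequality, applied conditionally on each training set, and a union bound give
$$V_q(\lambda)=\|\hat h^q_\lambda\|_2^2+(\|\hat h^q_\lambda\|_2^2+\|\hat h^q_\lambda\|_2)\,O_P(\sqrt{G/n})$$
uniformly over the grid, where $G/n=o(\delta)$. Redefine $\lambda(a)$ as the smallest grid point with $s\lambda^2\ge s\lambda_*^2+a\delta$. By (A.13) and Step 3, all three parts of Lemma A.3 hold with $V_q-s\lambda_*^2$ in place of $V_q$. A common shift does not change the standard error. So, as in the proof of Theorem 3.2, $\hat\delta=c\tau\hat W/\sqrt n+o_P(\delta)$. We claim that
$$s\hat\lambda^2=s\lambda_*^2+c\tau\hat W/\sqrt n+o_P(\delta),\tag{A.14}$$
which is (5.2).

By passing to subsequences, it suffices to treat two cases. If $\sqrt n\,\delta$ is bounded, then $\hat\delta$ has exact order $\delta$ in probability, and the bracketing of $\hat\lambda$ in the proof of Theorem 3.1 gives (A.14). If $\sqrt n\,\delta\to\infty$, then $\hat\delta=o_P(\delta)$ and $s\lambda_*^2/\delta\to1$, so $\bar V(\hat\lambda)=s\lambda_*^2+o_P(\delta)$. Step 1 and (A.13) force $\hat\lambda/\lambda_*\to1$ in probability, which again gives (A.14).

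*Step 5: selection.* We return to the full sample, where $d=\operatorname{sgn}\beta_S$ and $\gamma=s$. Since $\hat\lambda=o_P(\beta_{\min})$ and $\hat\lambda\sqrt s=o_P(1)$, part 2 of Lemma A.5 gives the first condition in (A.9) w.h.p.

Given $(X_S,\varepsilon)$, the $p-s$ variables $X_j^\top\Pi\varepsilon/n$ with $j\notin S$ are i.i.d. centered normal with variance $\{1+o_P(1)\}\sigma^2/n$. As in Lemma A.5, the other term of $R(\hat\lambda)$ contributes $\hat\lambda\sqrt s\,O_P(\sqrt{(\log p)/n})$. Hence
$$\|X_{S^c}^\top R(\hat\lambda)/n\|_\infty=\{1+o_P(1)\}\,\sigma\{2(\log p)/n\}^{1/2}.$$
By (A.14), the second condition in (A.9) therefore reads
$$c\tau\hat W\ge\frac{2\sigma^2s\log(s^K/p)}{(K-1)\sqrt n}+o_P(\sqrt n\,\delta).$$
If $\sqrt n\,\delta$ is bounded, (5.3) follows because $W$ has a continuous law. If $\sqrt n\,\delta\to\infty$, then $s\log n\gg\sqrt n$, and $p\le n^{K/2-\kappa}$ gives $\log(s^K/p)\ge(\kappa/2)\log n$ for large $n$. The threshold is then positive and of exact order $\sqrt n\,\delta$, so both sides of (5.3) tend to zero. ∎

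## References

Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.* 33, 1497–1537.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth.

Chen, Y. and Yang, Y. (2021). The one standard error rule for model selection: does it work? *Stats* 4, 868–892.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Chetverikov, D., Liao, Z. and Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.* 49, 1300–1317.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366. North-Holland.

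Feng, Y. and Yu, Y. (2019). The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statist. Sinica* 29, 1607–1630.

Hastie, T., Tibshirani, R. and Friedman, J. (2009). *The Elements of Statistical Learning*, 2nd ed. Springer.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lei, J. (2020). Cross-validation with confidence. *J. Amer. Statist. Assoc.* 115, 1978–1997.

Leng, C., Lin, Y. and Wahba, G. (2006). A note on the lasso and related procedures in model selection. *Statist. Sinica* 16, 1273–1284.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62, Article 21.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11, 2241–2259.

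Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica* 56, 931–954.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* 7, 1456–1490.

van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* 36, 614–645.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

Xu, N., Hong, J. and Fisher, T. C. G. (2020). Rademacher upper bounds for cross-validation errors with an application to the lasso. arXiv:2007.15598.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2541–2563.
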